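\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true, linkcolor=red, citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Prefixes Suffice: A Short Proof that the Path Encoding\\ Can Be Truncated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The path encoding represents a neural architecture by the sequences of operations
that lead from its input to its output. It has exponentially many features, but
White, Neiswanger, and Savani proved that for a sparse random architecture on $n$
nodes, a fixed set of $n$ features loses nothing with probability at least
$1-1/n^2$. However, their proof and its later refinement both estimate the number
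of paths of every length and then sum a series.

In this work, we prove the full theorem with one union bound at one length.
We count the prefixes of long paths, which replaces the series by the single term
$4^m/m!$. The proof uses no lemmas, and its only analytic input is that
$x^m/m!\to 0$ for fixed $x$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Neural architecture search (NAS) aims to design neural networks
automatically~\cite{zoph}. Many NAS algorithms train a model to predict the
accuracy of an architecture, and such a model needs a vector as its input.
For their algorithm BANANAS, White, Neiswanger, and Savani~\cite{bananas}
introduced the \emph{path encoding}, which has one bit for each sequence of
operations that can connect the input to the output. Their main theorem explains
why the exponential length of this vector is tolerable: for a sparse random
architecture, all but linearly many bits can be dropped with high probability.

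Most of the original proof is spent on one calculation~\cite[Lemma~C.4]{bananas}.
It computes the expected number of paths of each length, applies
$\binom{n}{\ell}\le(en/\ell)^\ell$ to each term, compares the tail with a
geometric series, and converts a power of $\log n$ into a power of $n$.

In this work, we show that this calculation can be left out. It arises because
paths are followed all the way to the output, so that each length gives a
different event. Once we stop following a path after its first $m$ operations,
all long paths fall under the same event, whose probability takes one line to
bound.

\medskip
\noindent\textbf{Our contributions.}
\begin{itemize}[topsep=2pt, itemsep=2pt, parsep=0pt, leftmargin=5mm]
\item
We give a short, self-contained proof of the truncation theorem, with the same
random model, encoding size, and failure probability (Section~\ref{sec:theory}).
\item
Separately, we show that prefixes also give a non-asymptotic bound at every edge
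density, in which the effect of rejection sampling cancels. This recovers the
later truncation guarantee of~\cite{study} (Appendix~\ref{app:theory}).
\end{itemize}

\section{Societal Implications}
\label{sec:impact}

This paper changes the proof of a known result and proposes no new algorithm.
We expect no effects beyond those discussed for BANANAS in~\cite{bananas}.

\section{Related Work}
\label{sec:relatedwork}

The theorem is due to White, Neiswanger, and
Savani~\cite[Theorem~5.1 and Appendix~C]{bananas}, whose random model is based on
the sampler of NASBench-101~\cite{nasbench}. We keep two ideas from their proof:
retain the shortest paths, and use the direct edge from input to output to bound
the probability that a sample is accepted.

Before rejection sampling, the underlying graph is the Barak--Erd\H{o}s random
graph~\cite{barak}. Its longest paths were studied by Newman~\cite{newman}, and
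the survey~\cite[Section~5.6]{foss} covers first-moment counting in the sparse
regime. Excluding all long paths by counting those of a single length is a
standard device when the endpoint is free; see, for
example,~\cite[Section~2.1]{broutin}. We do not claim this device. Our observation
is that the truncation theorem can afford to free the endpoint, even though the
model is conditioned on the rare event that the output is reached.

\paragraph{Subsequent work on the theorem.}
The closest work is by White, Neiswanger, Nolen, and
Savani~\cite[Section~3.1]{study}, who bound the expected fraction of long paths
for a wider range of edge densities. Combined with the two ideas above, their
estimate gives the simplest earlier proof that we know. It still uses the formula
for each length, the termwise binomial estimate, and the geometric series.
Our proof replaces these three steps by inequality~\eqref{eq:prefix}.

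\section{The Path Encoding}
\label{sec:encoding}

An architecture is a directed acyclic graph on nodes $1,\dots,n$, each labeled
with one of $r$ operations. Node $1$ is the input and node $n$ is the output.
A \emph{route} is a sequence of edges
\[
1\to v_1\to\cdots\to v_j\to n,\qquad 1<v_1<\cdots<v_j<n,\quad j\ge 0,
\]
and its \emph{path} is the sequence of $j$ operations at $v_1,\dots,v_j$.
As in~\cite{bananas}, the features are these sequences of operations, so several
routes may give the same path. Let $\mathcal{P}$ be the set of all sequences of
at most $n-2$ operations. The path encoding records which members of
$\mathcal{P}$ occur in the architecture. Truncating it to
$\mathcal{P}'\subseteq\mathcal{P}$ loses nothing if every path that occurs lies
in $\mathcal{P}'$.

\begin{theorem}[\textbf{informal}; \cite{bananas}]
\label{thm:main}
Fix $r$ and $c$, and let $n$ be large. Sample architectures with $n$ nodes and
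$n+c$ expected edges until one has a route. With probability at least $1-1/n^2$,
all of its paths lie in a fixed set of size $n$.
\end{theorem}

The next section makes this statement precise and proves it.

\section{Path Encoding Theory}
\label{sec:theory}

In this section, we define the random model, restate Theorem~\ref{thm:main}, and
give the complete proof.

\begin{definition}[\cite{bananas}]
\label{def:random_graph}
Let $n\ge2$, $r\ge1$, and $0<k\le n(n-1)/2$ be integers, and put
$p=\frac{2k}{n(n-1)}$. The graph $G'_{n,k,r}$ has nodes $1,\dots,n$, each labeled
at random with one of $r$ operations, and contains each edge $(i,j)$ with $i<j$
independently with probability $p$. Call a graph \emph{valid} if it has a route.
The graph $G_{n,k,r}$ is obtained by resampling $G'_{n,k,r}$ until it is valid.
Equivalently, it is $G'_{n,k,r}$ conditioned on being valid.
\end{definition}

\noindent\textbf{Theorem~\ref{thm:main} (formal).}
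\emph{Fix integers $r,c>0$. Let $\mathcal{P}'$ consist of the $n$ shortest members
of $\mathcal{P}$, with ties broken arbitrarily. For all sufficiently large $n$,}
\[
P\bigl(G_{n,n+c,r}\text{ has a path outside }\mathcal{P}'\bigr)\le\frac1{n^2}.
\]

When $r=1$, only $n-1$ paths exist, and we take $\mathcal{P}'=\mathcal{P}$.

The idea is to compare two rates. The number of paths with fewer than $m$
operations grows at most exponentially in $m$, while the probability of taking
$m$ steps away from the input decays factorially.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Write $G=G_{n,n+c,r}$ and $G'=G'_{n,n+c,r}$. Assume $n\ge\max(c,6)$, so that
$(n-1)p=2(n+c)/n$ lies between $2$ and $4$. Let $m$ be the integer with
\[
(r+1)^{m-1}\le n<(r+1)^m.
\]
Padding with a blank symbol turns the paths with fewer than $m$ operations into
distinct strings of length $m-1$ over $r+1$ symbols. There are therefore at most
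$n$ such paths, and all of them belong to $\mathcal{P}'$.

Hence a graph with a path outside $\mathcal{P}'$ contains a \emph{prefix}
$1\to v_1\to\cdots\to v_m$ with $1<v_1<\cdots<v_m<n$. A prefix is determined by
the set $\{v_1,\dots,v_m\}$ and has $m$ edges, so by the union bound,
\begin{equation}
\label{eq:prefix}
P(G'\text{ contains a prefix})\le\binom{n-2}{m}p^m
\le\frac{((n-1)p)^m}{m!}\le\frac{4^m}{m!}.
\end{equation}
The edge $(1,n)$ alone makes $G'$ valid, and it has probability $p\ge1/n$.
Conditioning on validity thus multiplies the probability of any event by at most
$n$, which gives
\[
n^2\cdot P(G\text{ has a path outside }\mathcal{P}')
\le n^3\cdot\frac{4^m}{m!}\le\frac{\bigl(4(r+1)^3\bigr)^m}{m!}.
\]
As $n\to\infty$ we have $m\to\infty$, so the right side tends to $0$ and is
eventually at most $1$.
\end{proof}

Note that the exponent $2$ plays no special role: replacing $3$ by $d+1$ in the
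last display gives failure probability at most $n^{-d}$ for any fixed $d>0$.
The proof also applies if paths record the labels of nodes $1$ and $n$. In that
case we choose $m$ with $(r+1)^{m+1}\le n<(r+1)^{m+2}$, and the final bound grows
by the constant factor $(r+1)^6$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We prove the truncation theorem for the path encoding by counting prefixes of one
length. Like the original result, ours concerns freshly sampled architectures.
Finding an equally short argument for the mutated architectures that a search
algorithm visits would be a natural next step.

\appendix

\section{Path Encoding Theory Continued}
\label{app:theory}

This appendix is not needed for Theorem~\ref{thm:main}. Here we remove the factor
of $n$ that the proof pays for conditioning. The reason it can be removed is that
a route must still reach the output after its prefix, and this is no more likely
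than reaching the output from the input.

\begin{lemma}
\label{lem:cancel}
Let $n,k,r$ be as in Definition~\ref{def:random_graph}, and let $m\ge1$ be an
integer. Call a route \emph{long} if it has at least $m$ interior nodes. Then in
$G_{n,k,r}$,
\[
P(\text{some route is long})\le\frac{(2k/n)^m}{m!}
\qquad\text{and}\qquad
\frac{\mathbb{E}[\text{number of long routes}]}{\mathbb{E}[\text{number of routes}]}
\le\frac{(2k/n)^m}{m!}.
\]
\end{lemma}

\begin{proof}[\textbf{Proof.}]
For $1\le v<n$, let $q(v)$ be the probability that $n$ is reachable from $v$ in
$G'=G'_{n,k,r}$. The subgraphs induced on $\{v,v+1,\dots,n\}$ and on
$\{1,v+1,\dots,n\}$ have the same edge distribution once $v$ is renamed $1$.
Therefore $q(v)\le q(1)$.

Fix a prefix $1\to v_1\to\cdots\to v_m$. Its edges start at nodes smaller than
$v_m$, while the edges of any continuation start at $v_m$ or later.
By independence, $G'$ has a route with this prefix with probability
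$p^mq(v_m)\le p^mq(1)$. Summing over prefixes and dividing by
$P(G'\text{ is valid})=q(1)$ bounds the first quantity by
$\binom{n-2}{m}p^m\le(2k/n)^m/m!$.

For the second, let $h(v)$ be the expected number of directed walks from $v$ to
$n$ in $G'$. The same comparison gives $h(v)\le h(1)$, and the expected number of
routes with a given prefix is $p^mh(v_m)\le p^mh(1)$. Summing over prefixes and
dividing by $h(1)$ bounds the ratio in $G'$. An invalid graph has no routes, so
conditioning divides both expectations by $q(1)$ and leaves the ratio unchanged.
\end{proof}

White et al.~\cite{study} study $b(k,x)$, the expected number of routes with at
most $x$ edges divided by the expected number of all routes. For
$10\le n\le k\le n(n-1)/2$, $C>3$, and $x>2eCk/n$, they show that
$b(k,x)>1-C^{-x+1}$. For an integer cutoff $x$, a route has more than $x$ edges
exactly when it has at least $x$ interior nodes. Lemma~\ref{lem:cancel} and the
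inequality $e^x\ge x^x/x!$ therefore give
\[
1-b(k,x)\le\frac{(2k/n)^x}{x!}\le\left(\frac{2ek}{nx}\right)^x<C^{-x},
\]
which implies their guarantee. We do not address their converse result for
small~$x$.

\end{document}
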